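\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{\bf The detection boundary and an efficient homogeneity test for DNA sequences under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how recent a population split can be and still be detected from DNA sequences, and which test detects it best. The data are $n$ sequences at each of $L$ independent loci, generated by the coalescent with recombination and a finite-sites substitution model such as HKY85. Let $\theta$ and $\rho$ be the scaled mutation and recombination rates of a locus. For low diversity per site and $\rho=O(\min\{\theta,n^2L\})$, the smallest detectable divergence time is of exact order
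\[
\frac{1}{n^2L}+\frac{1}{n\sqrt{L\theta\log(2+n/\theta)}}.
\]

For $n\gg\theta$ we also find the sharp constant. The score is asymptotically a quasi $U$-statistic of the haplotype counts, and we prove local asymptotic normality with information proportional to the expected number of haplotypes. This gives an asymptotically most powerful test, which for two groups involves no evolutionary parameter. For two samples of equal size it is equivalent to Pearson's chi-square and to Hudson's nearest-neighbour statistic. The between-groups Hamming statistic has asymptotic efficiency zero.

\medskip
\noindent\textit{Keywords}: Coalescent, Contiguity, Detection boundary, Local asymptotic normality, Quasi $U$-statistics, Recombination.
\end{abstract}

\section{Introduction}

A basic question in population genetics is whether several samples of DNA sequences come from a single population. It is commonly answered by comparing average Hamming distances between and within groups \citep{Exc,Pin}. \citet{Bor} study the resulting statistic $D_n(t,B)$ under the usual substitution models. They assume that the sequences are conditionally independent given a common ancestor and that the sites satisfy a mixing condition, and they discuss normality and Pitman alternatives.

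Two difficulties remain. A coalescent genealogy does not make the sequences conditionally independent given its root. Also, the log-likelihood ratio tends to zero along the alternatives of \citet{Bor}, so these cannot rank tests. One would like to know the smallest divergence that any test can detect under the genealogical model itself, and to have a test that attains it.

Tests have so far been ranked by simulation \citep{HBK,Hud,Sun}. In those studies, which use migration models, Pearson's chi-square on haplotype counts and the nearest-neighbour statistic $S_{nn}$ often did better than averaged distances. The closest theorem is that of \citet{MR}. They found the exact trade-off between the number and the length of loci for detecting a short branch of a species tree, using pairwise distances, one sequence per species and no recombination within loci. \citet{Kim} and \citet{JP} give limits for inferring population size from exact coalescence times, and \citet{TS} do so for the frequency spectrum. We know of no optimality theorem for the homogeneity problem with the full sequence data of a large sample.

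The main contribution of this work is such a theorem. We find the detection boundary jointly in sample size, number of loci and mutation rate (Theorem \ref{boundary}). For large samples we find the exact power envelope and a test that attains it (Theorem \ref{lan}). Both rest on an explicit approximation to the score of the coalescent likelihood (Theorem \ref{score}).

Section \ref{model} describes the model, the statistic and the behaviour of haplotype counts. Section \ref{theory} proves the three theorems. Section \ref{compare} applies them to the statistics in current use, and Section \ref{disc} discusses their scope.

\section{Haplotype Diversity and the Coalescent}\label{model}

An ancestral population at equilibrium split $\tau$ coalescent units ago into $G\ge2$ isolated groups. We test $H_0:\tau=0$ against $H_1:\tau>0$. At each of $L$ independent and identically distributed loci we observe $n_g$ sequences from group $g$. Put $n=\sum_gn_g$ and $\pi_g=n_g/n$. The sample at one locus is $X=(X_1,\ldots,X_n)$, where $X_i\in\{A,C,G,T\}^K$, $K\ge2$, comes from group $g(i)$.

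The genealogy is the ancestral recombination graph \citep{GM}, continued into the infinite past. Going backwards, two lineages in group $g$ merge at rate $\lambda_g$ until time $\tau$, and afterwards any two lineages merge at rate 1. Each lineage splits at rate $\rho/2$ by a crossover, placed uniformly among the $K-1$ gaps. Sites evolve independently along the graph, site $k$ with rate matrix $Q_k$. The stationary mean substitution rate of the whole sequence is $\theta/2$. We write $P_\tau$ for the resulting law.

Throughout, $G$ and $a\in(0,1)$ are fixed and we assume:
\begin{itemize}
\item[(A)] $n_g\ge\max(2,an)$, $a\le\lambda_g\le1/a$, $a\le\theta\le K$ and $0\le\rho\le\theta/a$. Every off-diagonal entry of every $Q_k$ lies in $[a\theta/K,\theta/(aK)]$.
\end{itemize}
This covers JC69, K80, F81 and HKY85, with bounded rate variation among sites. Positive constants $c,C$ depend only on $a$ and $G$, and $\asymp$ means equality up to such constants. Limits are taken along any sequence of parameters satisfying (A). We put
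\[
\ell=\log(2+n/\theta).
\]

We generate substitutions from \emph{potential substitutions}, which hit each lineage at rate $4\theta/a$. Each applies a random map to the nucleotide at a uniformly chosen site, and may leave it unchanged. By (A), a fraction $a^2$ of them can be taken to be \emph{redraws}, which write a uniformly random nucleotide. An \emph{innovation} is a crossover or a potential substitution. Innovations occur at rate $\beta/2$, where $\beta=8\theta/a+\rho\asymp\theta$ and $\beta>1$.

We also use the dual description by haplotype frequencies \citep{GJL}. The frequencies $\mu_g$ follow independent Wright--Fisher diffusions, started at the split from a common stationary state. Their infinitesimal covariance is $\lambda_g\mu_g(x)\{\I(x=y)-\mu_g(y)\}$. Their drift is $\frac\beta2(\mathcal M\mu_g-\mu_g)$, where $\mathcal M\mu_g$ is the law of the sequence that an innovation produces from parents drawn from $\mu_g$. Given $\mu=(\mu_g)$, the $X_i$ are independent with laws $\mu_{g(i)}$.

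A \emph{contrast} is a symmetric array $\gamma=(\gamma_{ij})_{i\ne j}$ with zero row sums. Inner products and norms of arrays are taken over $i<j$. The quasi $U$-statistic weights of \citet{Pin} form a contrast:
\[
\eta_{ij}=1\ \text{ if }g(i)\ne g(j),\qquad \eta_{ij}=-\frac{n-n_g}{n_g-1}\ \text{ if }g(i)=g(j)=g.
\]
If $d_{ij}$ counts the sites where $X_i$ and $X_j$ differ, then $D_n(t,B)=\binom n2^{-1}K^{-1}\sum_{i<j}\eta_{ij}d_{ij}$.

We keep the weights and change the kernel. Let $N_{gx}$ be the count of haplotype $x$ in group $g$, and let $N_x=\sum_gN_{gx}$. Let $H$ be the number of observed haplotypes and $\Lambda=\sum_{x:N_x>0}1/N_x$. Define
\begin{equation}\label{stat}
W_{ij}=\frac{\I(X_i=X_j)}{N_{X_i}},\qquad U(\gamma)=\sum_{i<j}\gamma_{ij}W_{ij},\qquad
Z_n(\gamma)=\frac{\sqrt{n(n-3)}\,\sum_lU_l(\gamma)}{\|\gamma\|\sqrt{\sum_l(H_l-\Lambda_l)}},
\end{equation}
where $l$ indexes loci and $0/0=0$. Our test statistic is $Z_n=Z_n(-\eta)$.

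\begin{lem}\label{contrast}
Let $n\ge4$, let $(Y_{ij})$ be a square-integrable symmetric exchangeable array, and let $\gamma$ be a contrast. Then $E\langle\gamma,Y\rangle=0$ and
\[
E\langle\gamma,Y\rangle^2=\tfrac14\|\gamma\|^2E(Y_{12}-Y_{23}+Y_{34}-Y_{14})^2\le\frac{n-1}{n-3}\|\gamma\|^2EY_{12}^2 .
\]
\end{lem}
\begin{proof}
The entries of $\gamma$ sum to zero. Over pairs of pairs sharing two, one and no indices, the products $\gamma_{ij}\gamma_{kl}$ sum to $\|\gamma\|^2$, $-2\|\gamma\|^2$ and $\|\gamma\|^2$. This gives the equality. For the inequality, sum the equality over an orthonormal basis of the $n(n-3)/2$-dimensional space of contrasts and apply Bessel's inequality.
\end{proof}

Write $\cH_n=E_0H$. Since $\sum_{i\ne j}W_{ij}^2=H-\Lambda$,
\begin{equation}\label{varU}
E_0U(\gamma)^2\le\|\gamma\|^2\cH_n/\{n(n-3)\}.
\end{equation}
Under $H_0$ the lemma also applies given the unordered samples. So the permutation distribution of $Z_n$ has mean 0 and variance at most 1.

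The following form of the urn of \citet{Hop} generates the graph under $H_0$. Rank the sampled sequences uniformly at random, and call their lineages \emph{intact}. While ranks $1,\ldots,m$ are intact, rank $m$ is retired at rate $m(m-1+\beta)/2$, in one of two ways.
\begin{itemize}
\item With probability $\beta/(m-1+\beta)$ it meets an innovation. It is then the \emph{founder} of a family, and its one or two parents continue as non-intact lineages.
\item Otherwise it merges into a uniformly chosen lower rank and joins that rank's family.
\end{itemize}
Non-intact lineages evolve as usual. When one of them merges into an intact rank, that rank stays intact and is said to be \emph{touched}. The next sequence to be retired is always uniform among those remaining, so the construction has the correct rates.

Members of a family have the same haplotype. The partition into families is independent of the retirement times. It is exchangeable, with the law of \citet{Ew} and parameter $\beta$. We use two standard properties of this law. If $F$ is the size of the family of sequence 1, and $p$ is that family's frequency in an infinite extension of the sample, then
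\begin{equation}\label{ewens}
P_0(F=k)\le P_0(F=1)=\frac{\beta}{n-1+\beta},\qquad (p\mid F=k)\sim\mathrm{Beta}(k,n-k+\beta).
\end{equation}

\begin{lem}\label{counts}
The following hold for every $\tau\ge0$.
\begin{itemize}
\item[(a)] $E_\tau H\le C\theta\ell$ and $E_0\Lambda\le C\theta$.
\item[(b)] Two sequences agree on $k$ given consecutive sites with probability at most $CK/(k\theta)$.
\item[(c)] Suppose $b=\theta\log(1+m/\theta)\le K$. The number of haplotypes among $m$ sequences from one group stochastically dominates a variable with mean at least $cb$ and variance at most $b$.
\end{itemize}
\end{lem}
\begin{proof}
For a sample from one group, the pair merger rate always lies in $[a,1/a]$. So, given the earlier steps, the retirement from $j$ intact lineages is an innovation with probability at most $\beta/\{\beta+a(j-1)\}$. It is a redraw with probability at least $c\theta/(\theta+j)$, where $c\le1$.

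(a) Sum the first bound over $j$ and over the groups. By (\ref{ewens}), $E_0\Lambda=nE_0N_{X_1}^{-2}\le nE_0F^{-2}\le2\beta$.

(b) Put $z=k\theta/K\le k$. Let $T$ be the time of the first merger between two lineages ancestral to the block. Before $T$, such lineages are created at total rate at most $Cz$. Hence $P(T\le t)\le Ct(1+zt)^2$.

Given the mergers and crossovers, the sites are independent. At each site the two sequences differ with probability at least $c\min(1,\theta T/K)$, because the most recent potential substitution on the first line may be a redraw more recent than $T$. The probability of agreement is therefore at most $e^{-ck}+Ee^{-czT}\le C/z$.

(c) The number of families founded by redraws dominates a sum $J$ of independent Bernoulli variables with $cb\le EJ\le b$. Reveal these redraws from the oldest onwards. A redraw returns its parent with probability $1/4$, and any other given sequence with probability at most $1/(4K)$. So each of the first $K$ differs from its predecessors with conditional probability at least $1/2$.

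The number of haplotypes thus dominates a $\mathrm{Binomial}(\min(J,K),1/2)$ variable. Its variance is at most $b$, and $E\min(J,K)\ge EJ-EJ^2/(4K)\ge EJ/2$.
\end{proof}

Sharp constants will be obtained in the following large-sample regime.
\begin{itemize}
\item[(B)] $n/\theta\to\infty$, $\theta\ell/K\to0$, and either $L\to\infty$ or $\rho\ell/\theta^2\to0$.
\end{itemize}
A single non-recombining locus is included. The condition $\theta\ell/K\to0$ says that diversity per site is low.

\begin{proposition}\label{haplo}
Under (B), $\cH_n\asymp\theta\ell$ and $E_0|\sum_lH_l-L\cH_n|=o(L\theta\ell)$. If $\rho\ell/\theta^2\to0$, then $\cH_n\sim(\theta+\rho)\ell$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma \ref{counts}. As $H$ is at most the number of founders, $E_0H^2\le C(\theta\ell)^2$, which settles the case $L\to\infty$. It remains to show that $E_0|H-(\theta+\rho)\ell|=o(\theta\ell)$ when $\rho\ell/\theta^2\to0$.

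Let $H'$ count the founders whose innovation is a crossover or an actual substitution. Suppose rank $m$ is a founder, and let $\mathcal Y$ be the set of haplotypes of the lower ranks. Rank $m$ contributes to $H$ exactly when its sequence lies outside $\mathcal Y$. Its parents and the lower ranks form a sample from an equilibrium population $\mu$. Its contributions to $H$ and $H'$ can differ in three ways.
\begin{enumerate}
\item A potential substitution changes nothing, but the parent lies outside $\mathcal Y$. This has probability at most $\beta/(m-1+\beta)$.
\item An actual substitution lands in $\mathcal Y$. This has probability at most $\cH_n/K$.
\item A crossover after site $k$ lands in $\mathcal Y$. Let $F_1,F_2$ be the homozygosities of the two blocks under $\mu$. By Cauchy--Schwarz, the probability given $\mu$ and $\mathcal Y$ is at most $\min\{1,(|\mathcal Y|F_1F_2)^{1/2}\}\le(|\mathcal Y|F_1F_2)^{1/3}$. By H\"older's inequality and Lemma \ref{counts}, its mean is at most $C[\ell K^2/\{\theta k(K-k)\}]^{1/3}$. The average over $k$ is at most $C(\ell/\theta)^{1/3}$.
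\end{enumerate}
Summing over $m$,
\[
E_0|H-H'|\le C\{\theta+(\theta\ell)^2/K+\rho\ell(\ell/\theta)^{1/3}\}=o(\theta\ell).
\]

Let $H''$ be the number of crossover founders plus $a/8$ times the number of other founders. It is a sum of independent $[0,1]$-valued variables, with mean $\sum_m(\theta+\rho)/(m-1+\beta)\sim(\theta+\rho)\ell$. A single equilibrium sequence has independent sites. So the conditional probability that a potential substitution changes it has mean $a/8$ and standard deviation at most $K^{-1/2}$. Reveal the founders from the oldest onwards. The indicators of change, minus these conditional probabilities, are martingale differences. Hence $E_0|H'-H''|\le C(\sqrt{\theta\ell}+\theta\ell/\sqrt K)=o(\theta\ell)$.
\end{proof}

\section{Asymptotic Theory}\label{theory}

We begin with the score at one locus. Put $w_{ij}=\lambda_g$ if $g(i)=g(j)=g$, and $w_{ij}=0$ otherwise. Conditioning on the first instant of the graph gives, for any function $f$,
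\begin{equation}\label{forward}
\frac{d}{d\tau}E_\tau f(X)=\sum_{i\ne j}\frac{w_{ij}}2E_\tau\{f(X^{i\to j})-f(X)\}+\frac\beta2\sum_iE_\tau\{f(X^{(i)})-f(X)\}.
\end{equation}
In $X^{i\to j}$, sequence $j$ is overwritten by sequence $i$. In $X^{(i)}$, sequence $i$ undergoes an innovation.

The probability function $p_\tau$ of $X$ is positive and, by (\ref{forward}), continuously differentiable in $\tau$. Under $H_0$, the law of $X^{i\to j}$ has density
\[
R_{ij}=\I(X_i=X_j)\,p_0(X_{-j})/p_0(X)
\]
with respect to that of $X$, where $X_{-j}$ omits sequence $j$. At $\tau=0$, stationarity says that the right side of (\ref{forward}) vanishes when every $w_{ij}$ is replaced by 1. Subtracting this identity removes the innovation term, and the score at zero is
\begin{equation}\label{S}
S=\sum_{i<j}(w_{ij}-1)(R_{ij}-1).
\end{equation}
The ratios in $R_{ij}$ are reciprocals of the conditional sampling probabilities of \citet{SD}, for which no closed form is known. We control them through the row sums $B_i=\sum_{j\ne i}(R_{ij}-1)$. Let $b_n=E_0B_1^2$.

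\begin{lem}\label{key}
For $n\ge2$ we have $b_n\le Cn\theta\ell^{2/3}$. Moreover, $E_0(\sum_i\alpha_iB_i)^2\le6b_{2n}\sum_i\alpha_i^2$ for all real $\alpha_i$.
\end{lem}
\begin{proof}
All expectations are under $H_0$. Put $\nu=n-1+\beta$. Let $\cD$ consist of $X$ and the partition into families. Let $\hat P$ be the law of $\cD$ when lineage 1 merges at time zero with a uniformly chosen other lineage, and let $T=(n-1)\,d\hat P/dP_0$. Then $B_1=E(T\mid X)-ET$, so $b_n\le\Var T$. Note that $T=0$ on $\{F=1\}$.

\emph{Step 1: families of size at least three.} Given the frequencies and haplotypes of all families in the infinite sample, the sequences are independent draws. Therefore $T=E\{(F-1)/p\mid\cD\}$. On $\{F=k\}$ put $r=n-k+\beta$. By (\ref{ewens}), with independent gamma variables,
\[
\frac{k-1}p-\nu\overset{d}{=}(\Gamma_r-r)\frac{k-1}{\Gamma_k}+r\Big(\frac{k-1}{\Gamma_k}-1\Big).
\]
The gamma moments and Jensen's inequality give
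\begin{equation}\label{big}
E(T^2\mid F=k)\le2\nu^2\quad(k\ge3),\qquad E\{(T-\nu)^4\mid F=k\}\le C\nu^4/k^2\quad(k\ge5).
\end{equation}

\emph{Step 2: families of size two.} Here $1/p$ has infinite variance, but we show that
\begin{equation}\label{two}
E(T^2;F=2)\le Cn\beta .
\end{equation}
Remove sequence 2. Let $\psi$ be the probability that it belongs to the family of 1, given the sequences and families of the other $n-1$. Let $O$ be the event that 1 is alone in its family among those $n-1$. The left side of (\ref{two}) equals $(n-1)E(1/\psi;O)$, and $P(O)=\beta/(\nu-1)$.

In the graph of the $n-1$ sequences, let $A(t)$ be the number of lineages. Let $u$ be the time of the first innovation on the line of 1. Let $u_-$ be the time of the preceding event on that line, or 0 if there is none. Let $u_+$ be the time of the next event on a parent of this innovation. Let $\mathcal G$ record the whole marked graph except the value of $u$. It determines the sequences and the families.

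The density of the graph on a bounded time interval depends on the event times only through $\exp[-\int\{\binom A2+\beta A/2\}]$. Postponing the innovation cannot increase $A$. So, given $\mathcal G$, the density of $u$ on $(u_-,u_+)$ is nondecreasing, and $u\ge u_+/2$ with probability at least $1/2$.

Let $A^*$ be $n$ plus the number of crossovers before time $1/\nu$, not counting the event at $u$. It is $\mathcal G$-measurable and bounds $A$ on $[0,1/\nu]$. Comparison with a pure birth process gives $E(A^*-n)\le n(e^{\beta/(2\nu)}-1)\le\beta$. Sequence 2 joins the family of 1 if its first event is a merger with the line of 1 before time $u$. Given $\mathcal G$, this has probability at least
\[
\frac12\int_0^{\min(u_+/2,\,1/\nu)}e^{-(A^*+\beta)t}\,dt\ge c\min\Big(u_+,\frac1{A^*+\beta}\Big).
\]
By Jensen's inequality,
\[
E(1/\psi;O)\le C\{E(1/u_+;\,u_+<1/\nu)+E(A^*-n)+\nu P(O)\}.
\]
Now $u$ is exponential with rate $\beta/2$. Given $u$, events hit its parents at expected rate at most $C\nu$ up to time $1/\nu$. Hence $P(u_+<t)\le C\beta\nu t^2$ for $t\le1/\nu$. All three terms are therefore at most $C\beta$, which proves (\ref{two}).

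\emph{Step 3: a first moment bound.} We show that
\begin{equation}\label{one}
E|T-(n-1)|=2(n-1)\|\hat P-P_0\|_{TV}\le C\beta\ell .
\end{equation}
Let $P_{(m)}$ be the law of $\cD$ given that sequence 1 has rank $m$, so that $P_0=n^{-1}\sum_mP_{(m)}$. Conditioning $P_{(n)}$ on rank $n$ not being a founder gives $\hat P$. Thus $\|\hat P-P_{(n)}\|_{TV}\le\beta/\nu$.

Let $\sigma$ transpose ranks $m$ and $n$, and let $\Pi$ be the partition of the ranks into families. Then $\sigma\Pi$ has the law of $\Pi$. Given the retirement times, the law of the history of the non-intact lineages depends on $\Pi$ only through its set of founders. This history includes the marks of all innovations and the ranks that are touched.

Build one sample from $\Pi$ and one from $\sigma\Pi$. Use the same retirement times, and the same history whenever the founder sets agree. Suppose neither $m$ nor $n$ is a founder in either partition. Founders are the least ranks of their families, so the founder sets agree, and every rank other than $m,n$ has the same founder in both. Rank $n$ is never touched. If $m$ is untouched too, each founder receives the same sequence in both samples, and the samples differ exactly by $\sigma$. Hence
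\[
\|P_{(m)}-P_{(n)}\|_{TV}\le\frac{4\beta}{m-1+\beta}+P(\text{rank $m$ is touched}).
\]

Each touch removes a non-intact lineage. So the number of touched ranks is at most twice the number of innovations before time $1/\beta$, plus the number of lineages at that time. The mean number $y(t)$ of lineages satisfies $y'\le-y(y-1-\beta)/2$, which gives $y(t)\le1+\beta+2/(t+2/n)$. The expected number of touched ranks is thus at most $\beta\int_0^{1/\beta}y+y(1/\beta)\le C\beta\ell$. Averaging over $m$ proves (\ref{one}).

\emph{Step 4: the bound on $b_n$.} If $\beta\ge n$, then (\ref{big}) and (\ref{two}) give $ET^2\le Cn\beta+2\nu^2P(F\ge2)\le Cn\beta$.

If $\beta<n$, then (\ref{ewens}), (\ref{big}) and (\ref{two}) give $E\{(T-\nu)^2;F\le4\}\le Cn\beta$ and $E\{(T-\nu)^4;F\ge5\}\le Cn^3\beta$. Also $E|T-\nu|\le C\beta\ell$ by (\ref{one}). H\"older's inequality yields
\[
E\{(T-\nu)^2;F\ge5\}\le C(\beta\ell)^{2/3}(n^3\beta)^{1/3}=Cn\beta\ell^{2/3}.
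\]

\emph{Step 5: covariances.} Take a sample of size $m\ge3$. Conditioning $R_{ij}$ on $X_{-k}$ gives 1 if $k\in\{i,j\}$, and otherwise gives the corresponding ratio for the smaller sample. Hence $B_1$ and $\sum_iB_i$ are martingales in the sample size, and $E(B_i\mid X_{-i})=0$.

Put $B_1'=E(B_1\mid X_{-2})$ and $B_2'=E(B_2\mid X_{-1})$. Then $EB_1B_2'=EB_1'B_2=0$. Also $EB_1'B_2'\ge0$, since these two variables are i.i.d.\ given $\mu,X_3,\ldots,X_m$. So
\[
EB_1B_2=E(B_1-B_1')(B_2-B_2')-EB_1'B_2'\le b_m-b_{m-1}.
\]
Choose $m\in(n,2n]$ with $b_m-b_{m-1}\le b_{2n}/n$. For this sample size, $E(\sum_iB_i)^2\le mb_m+m^2b_{2n}/n\le6nb_{2n}$. By the martingale property the same bound holds for size $n$. The eigenvalues of the covariance matrix of $(B_1,\ldots,B_n)$ are $n^{-1}E(\sum_iB_i)^2$ and $b_n-EB_1B_2\le2b_n$. Both are at most $6b_{2n}$.
\end{proof}

Let $w^\circ$ be the orthogonal projection of $w$ on the space of contrasts. Its entries depend only on the groups of $i$ and $j$. Subtracting row effects gives
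\begin{equation}\label{norm}
\|w^\circ\|^2=\frac{n^2}2\Big\{\sum_g\lambda_g^2\pi_g^2(1-2\pi_g)+\Big(\sum_g\lambda_g\pi_g^2\Big)^2\Big\}+O(n).
\end{equation}
Under (A) we have $\langle w,-\eta\rangle\asymp n^2$ and $\|\eta\|\asymp n$. So $\|w^\circ\|\asymp n$, and the entries of $w^\circ$ are bounded. If $G=2$, or if $\lambda_g(n_g-1)$ does not depend on $g$, then $w^\circ$ is a positive multiple of $-\eta$.

Let $I_{\mathbf n}(\tau)$ be the Fisher information of one locus with group sizes $\mathbf n$. Let $\mathbf A(\tau)$ be the vector of lineage counts in the groups at time $\tau$.

\begin{theorem}\label{score}
For arbitrary group sizes $n_g\ge1$,
\[
E_0\{S-nU(w^\circ)\}^2\le Cn^2\theta\ell^{2/3}\qquad\text{and}\qquad I_{\mathbf n}(\tau)\le E\,I_{\mathbf A(\tau)}(0).
\]
In particular, $I_{\mathbf n}(\tau)\le Cn^2\theta\ell$ whenever $\rho\tau\le1$.
\end{theorem}
\begin{proof}
Write $w_{ij}-1=w_{ij}^\circ+\alpha_i+\alpha_j$, where $\sum_i\alpha_i^2\le Cn$ and $w^\circ=0$ if $n\le3$. By (\ref{S}), $S=\langle w^\circ,R\rangle+\sum_i\alpha_iB_i$. Lemma \ref{key} bounds the second term.

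By exchangeability, $R_{1j}$ takes the same value for all $j$ with $X_j=X_1$. With $N=N_{X_1}$, this gives
\[
R_{1j}-nW_{1j}=\I(X_j=X_1)\frac{B_1+n/N-1}{N-1}.
\]
Summing the squares over $j$,
\[
(n-1)E_0(R_{12}-nW_{12})^2\le2b_n+2nE_0\Lambda\le Cn\theta\ell^{2/3}.
\]
Lemma \ref{contrast} now gives the first claim. With (\ref{varU}) it also gives $I_{\mathbf n}(0)\le Cn^2\theta\ell$.

To sample from $P_{\tau+\delta}$, run the graph for time $\tau$. Then give the $\mathbf A(\tau)$ ancestors sequences with law $P_\delta$, and transmit them to the present. Only the ancestral sequences depend on $\delta$. So the score at $\tau$ is the conditional expectation, given $X$, of the ancestors' score at zero. Differentiation under the expectation is valid because the derivative in (\ref{forward}) grows at most quadratically with the sample size, and $\mathbf A(\tau)$ has all moments. Jensen's inequality gives the second claim.

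Finally, if $A$ is the total of $\mathbf A$, then
\begin{equation}\label{ui}
I_{\mathbf A}(0)\le Cn^2\theta\ell\,(1+A/n)^3 .
\end{equation}
When $\rho\tau\le1$, comparison with a pure birth process bounds every moment of $A(\tau)/n$.
\end{proof}

To prove consistency we need the moments of $U=U(-\eta)$ given $\mu$. Bounds of this form were obtained for a Poissonized two-sample statistic by \citet{Chan}. Put
\[
\bar N_x=\sum_gn_g\mu_g(x),\quad \delta_x=n\max_{g,g'}|\mu_g(x)-\mu_{g'}(x)|,\quad
\Delta=\sum_x\frac{\delta_x^2}{1+\bar N_x},\quad V=\sum_x\min(1,\bar N_x^2).
\]

Let $\gamma$ be a contrast with bounded entries $\gamma_{gg'}$ that depend only on the groups. For a count vector $\bN=(N_g)$ with total $N$, put $q_g=\sum_{g'}\gamma_{gg'}N_{g'}$, and let $\xi$ be the Euclidean norm of $\bN-N\pi$. Then $U(\gamma)=\sum_xu(\bN_x)$, where $u(\bN)=\sum_gN_g(q_g-\gamma_{gg})/(2N)$ and $u(0)=0$. Direct calculation gives
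\begin{equation}\label{diff}
u(\bN+1_g)-u(\bN)=\frac{q_g-u(\bN)}{N+1},\qquad u(\bN-1_g)-u(\bN)=\frac{u(\bN)-q_g+\gamma_{gg}}{N-1},
\end{equation}
the second for $N\ge2$. Since $\sum_{g'}\gamma_{gg'}n_{g'}=\gamma_{gg}$, we have $|q_g|+|u|\le C(1+\xi)$. In particular the first differences of $u$ are bounded.

\begin{lem}\label{moments}
$E(U\mid\mu)\ge c\Delta$ and $\Var(U\mid\mu)\le C(V+\Delta)$.
\end{lem}
\begin{proof}
Use $1/N=\int_0^1(1-t)^{N-1}dt$, and put $y_g=\mu_g(x)/\{1-t\mu_g(x)\}$. Haplotype $x$ contributes
\[
\int_0^1(1-t)\prod_g\{1-t\mu_g(x)\}^{n_g}\cdot\frac12\sum_{g<g'}n_gn_{g'}(y_g-y_{g'})^2\,dt
\]
to the mean. The product is at least $1-t\bar N_x$, and $|y_g-y_{g'}|\ge|\mu_g(x)-\mu_{g'}(x)|$. Integrating over $t\le1/(2+2\bar N_x)$ gives the first bound.

Apply the Efron--Stein inequality, deleting one sequence at a time. By (\ref{diff}),
\[
\Var(U\mid\mu)\le C\sum_x\bar N_x\max_iE\Big\{\frac{(1+\xi)^2}{(N+1)^2};\,N\ge1\Bigm|\mu\Big\},
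\]
where $N$ and $\xi$ refer to the counts of $x$ in $X_{-i}$. The ratio is bounded, so a term with $\bar N_x\le8$ is at most $C\bar N_x^2$. If $\bar N_x>8$, then $P(N<\bar N_x/2\mid\mu)\le C/\bar N_x$ and $E\{(1+\xi)^2\mid\mu\}\le C(\bar N_x+\delta_x^2)$. Such a term is at most $C(1+\delta_x^2/\bar N_x)$.
\end{proof}

We can now identify the detection boundary. From here on $P_\tau$ refers to all $L$ loci.

\begin{theorem}\label{boundary}
Assume (A), and let
\[
\tau^*=\frac1{n^2L}+\frac1{n\sqrt{L\theta\ell}}.
\]
\begin{itemize}
\item[(i)] If $\rho\le n^2L/a$, the laws of the data satisfy $\|P_\tau-P_0\|_{TV}\le C\tau/\tau^*$ for all $\tau$. So the power of any test exceeds its size by at most $C\tau/\tau^*$.
\item[(ii)] If $nL\to\infty$, $\theta\ell/K\to0$ and $\tau/\tau^*\to\infty$, then $\|P_\tau-P_0\|_{TV}\to1$. If also $\theta=o(n^2L)$, then $Z_n\to\infty$ in probability, and the permutation test based on $Z_n$ is consistent.
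\end{itemize}
\end{theorem}
\begin{proof}
(i) The hypotheses give $\rho\tau^*\le C$, so we may assume $\rho\tau\le1$. By Theorem \ref{score},
\[
\|P_\tau-P_0\|_{TV}\le\int_0^\tau\{LI_{\mathbf n}(s)\}^{1/2}ds\le C\tau n\sqrt{L\theta\ell}.
\]
Also, the two graphs can be coupled to agree unless one of them has a merger before time $\tau$ at some locus. This has probability at most $Cn^2L\tau$. The two bounds together give (i).

(ii) Suppose first that $\theta=o(n^2L)$. Then $v=L\theta\ell\,n^2/(n+\theta)^2\to\infty$. Let $\Delta$ and $V$ now be summed over loci. We have
\begin{equation}\label{noise}
E_\tau V\le Cv,\qquad E_\tau\sum_l(H_l-\Lambda_l)\le Cv.
\end{equation}
For $\theta\le n$ this follows from Lemma \ref{counts}(a), because $\min(1,\bar N_x)\le2P(N_x\ge1\mid\mu)$. For $\theta>n$, both expectations are at most $Ln^2\max_{i\ne j}P_\tau(X_i=X_j)$, and Lemma \ref{counts}(b) applies.

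Next we bound $\Delta$ from below. Let $m=\lceil\kappa(n+\theta)\rceil$, with a constant $\kappa\ge1$ to be chosen. Let $f(y,z)=(y-z)^2/(1+y+z)$. At time $t$ after the split, define
\[
Y_t=\sum_{l,x}f(m\mu_1(x),m\mu_2(x)),\qquad \Xi_t=\sum_{l,x}\min\{1,m\mu_1(x)\}.
\]
The function $f$ is symmetric and satisfies
\[
|f_y|\le3,\qquad yf_y^2\le9f,\qquad 0\le yf_{yy}\le2,\qquad yf_{yy}+f\ge\tfrac1{12}\min(1,y).
\]
To see these, put $r=(y-z)/(1+y+z)$, so that $f_y=r(2-r)$ and $f_{yy}=2(1-r)^2/(1+y+z)$. If $|r|\ge1/2$ then $f\ge1/4$, and otherwise $1+y+z\le2+4y$.

By It\^o's formula, $Y$ has drift at least $m(c_1\Xi_t-C_1Y_t-C_1L\theta)$. Its martingale part $M$ satisfies $d\langle M\rangle_t\le C_1mY_t\,dt$. The constants $c_1,C_1$ do not depend on $\kappa$.

Let $\tilde H$ be the total number of haplotypes in samples of size $m$ taken from group 1 at time $t$, one at each locus. Then $E(\tilde H\mid\mu)\le\Xi_t$. Put $d=c_2L\theta\log(1+m/\theta)\ge c_2L\theta\ell$, so that $d\to\infty$. For a small $c_2$ independent of $\kappa$, Markov's inequality and Lemma \ref{counts}(c) give
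\[
P(\Xi_t<d)\le2P(\tilde H<2d)\to0\quad\text{uniformly in }t.
\]
Fix $\kappa$ so that $c_1d\ge4C_1L\theta$. Put $s=\min(\tau,1/m)$ and $y_0=\epsilon msd$, where $\epsilon=\min\{c_1/2,c_1/(4C_1)\}$.

Let $t_0$ be the last time in $[\tau-s,\tau]$ at which $Y\ge y_0$, or $\tau-s$ if there is none. Let $\tilde M_t=\int_{\tau-s}^t\I(Y\le y_0)\,dM$. Since $Y<y_0\le\epsilon d$ on $(t_0,\tau]$,
\[
Y_\tau\ge Y_{t_0}+\tfrac12c_1md(\tau-t_0)-c_1md\int_{\tau-s}^\tau\I(\Xi_t<d)\,dt-2\sup_{t\le\tau}|\tilde M_t| .
\]
The first two terms add up to at least $y_0$. The third is $o_P(y_0)$. So is the fourth, because $\langle\tilde M\rangle_\tau\le C_1msy_0=C_1y_0^2/(\epsilon d)$. Thus $Y_\tau\ge y_0/2$ with probability tending to one.

The map $y\mapsto(y-z)^2/(1+ny)$ increases for $y\ge z$, and $\bar N_x\le n\max_g\mu_g(x)$. Hence $\Delta\ge(n/m)^2Y_\tau$. With probability tending to one,
\[
\Delta/\sqrt v\ge c\sqrt v\min(1,m\tau)\ge c\min(\sqrt v,\tau/\tau^*)\to\infty .
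\]
Lemma \ref{moments}, (\ref{noise}) and Chebyshev's inequality now give $Z_n\to\infty$ in probability. When $Z_n>0$, its permutation $p$-value is at most $Z_n^{-2}$.

For general $\theta$, let $\omega=\min(\tau/\tau^*,nL)\to\infty$. Only the case $\theta>n^2L/\omega$ remains. Keep the first $\lceil Kn^2L/(\omega\theta)\rceil$ sites of each locus. The shortened sequences satisfy (A) with another constant $a$, and their mutation rate is $\theta'\asymp n^2L/\omega\ge n$. Their diversity per site is still $O(\theta/K)$, their $\ell$ is bounded, and their boundary is $O(\sqrt\omega\,\tau^*)=o(\tau)$. The case already proved applies to them.
\end{proof}

We turn to Pitman alternatives at the boundary. Under (B), put
\[
\cI_n=\|w^\circ\|^2L\cH_n\asymp n^2L\theta\ell,\qquad \tau_h=h/\sqrt{\cI_n}.
\]
For $\gamma=w^\circ$ or $\gamma=-\eta$, put
\[
\tilde Z(\gamma)=\frac{n\sum_lU_l(\gamma)}{\|\gamma\|\sqrt{L\cH_n}},\qquad r(\gamma)=\frac{\langle\gamma,w^\circ\rangle}{\|\gamma\|\,\|w^\circ\|}.
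\]
The next lemma says that these alternatives translate the law of $\tilde Z(\gamma)$.

\begin{lem}\label{shift}
Assume (B). If $\varphi$ is bounded with two bounded continuous derivatives, then
\[
E_{\tau_h}\varphi\{\tilde Z(\gamma)-h\,r(\gamma)\}-E_0\varphi\{\tilde Z(\gamma)\}\to0
\]
uniformly for $h$ in bounded subsets of $[0,\infty)$.
\end{lem}
\begin{proof}
Consider a statistic $\sum_x\phi(\bN_x)$, where $\phi(0)=0$ and $\phi$ has bounded first differences. The innovation term of (\ref{forward}) is $O(n\theta)$. The other term is the expectation of
\begin{equation}\label{gen}
\sum_{x,g}\frac{\lambda_g}2N_{gx}(n_g-N_{gx})\{\phi(\bN_x+1_g)+\phi(\bN_x-1_g)-2\phi(\bN_x)\}.
\end{equation}
Sums over $x$ below run over observed haplotypes. Let $\Psi=\sum_x\xi_x^2/N_x$. Uniformly for $s\le1/n$,
\begin{equation}\label{apriori}
E_s\Lambda\le C\theta,\qquad E_s\Psi\le C\theta\ell,\qquad E_s\Big|\sum_lH_l-L\cH_n\Big|=o(L\theta\ell).
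\end{equation}
We check these in turn.
\begin{enumerate}
\item For $\phi=1/N$, (\ref{gen}) is at most $Cn\Lambda$. Apply Gronwall's inequality and Lemma \ref{counts}(a).
\item For $\phi=\xi^2/N$, the second differences are $O(1/N)$, so (\ref{gen}) is at most $CnH$. Hypergeometric variances give $E_0\Psi\le\cH_n$.
\item An event changes $H$ by at most one, and overwriting changes it only if the overwritten haplotype is unique. So the third expectation grows at rate at most $CLn\theta$. Proposition \ref{haplo} bounds its initial value.
\end{enumerate}

Now take $\phi=u$. By (\ref{diff}), its second difference is $\gamma_{gg}/N+O\{(1+\xi)/N^2\}$. Also,
\[
\frac{N_g(n_g-N_g)}N=n\pi_g^2+O\Big(\frac{n\xi}N+N\Big),\qquad \frac n2\sum_g\lambda_g\pi_g^2\gamma_{gg}=\frac{\langle\gamma,w^\circ\rangle}n+O(1).
\]
Since $\sum_x\xi_x/N_x\le\sqrt{\Psi\Lambda}$, expression (\ref{gen}) equals
\[
\langle\gamma,w^\circ\rangle H/n+O\{n(1+\Lambda+\sqrt{\Psi\Lambda})\}.
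\]
By (\ref{apriori}), the error has expectation $O(n\theta\sqrt\ell)$. Again by (\ref{diff}), the squared jumps of $U(\gamma)$, weighted by their rates, sum to at most $Cn(\Lambda+\Psi+\theta)$. This has expectation $O(n\theta\ell)$.

Apply (\ref{forward}), summed over loci, to $\varphi$ and use Taylor's formula. The leading drift of $\tilde Z(\gamma)$ is $r(\gamma)\sqrt{\cI_n}$, so
\[
\Big|\frac d{ds}E_s\varphi\{\tilde Z(\gamma)-s\,r(\gamma)\sqrt{\cI_n}\}\Big|\le\frac{o(Ln\theta\ell)}{\sqrt{L\theta\ell}}+O(n)=o(\sqrt{\cI_n}).
\]
Integrate up to $\tau_h$, which is eventually below $1/n$.
\end{proof}

Equality in the Cram\'er--Rao inequality characterizes exponential families \citep{Wij}. The proof below is an asymptotic version of that argument.

\begin{theorem}\label{lan}
Assume (A) and (B), and fix $h\ge0$.
\begin{itemize}
\item[(i)] The likelihood ratio of the full sequence data satisfies
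\[
\log\frac{dP_{\tau_h}}{dP_0}=hZ_n(w^\circ)-\frac{h^2}2+o_{P_0}(1).
\]
Under $P_{\tau_h}$, $Z_n(w^\circ)\xrightarrow{D}N(h,1)$. The laws $P_{\tau_h}$ and $P_0$ are mutually contiguous.
\item[(ii)] Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. Any test of asymptotic level $\alpha$ has asymptotic power at most $\Phi(h-z_\alpha)$ at $\tau_h$. The test $Z_n(w^\circ)>z_\alpha$ attains this bound.
\item[(iii)] Under $P_{\tau_h}$, $Z_n-h\,r(-\eta)\xrightarrow{D}N(0,1)$. In particular, $Z_n>z_\alpha$ attains the bound if $G=2$ or if $\lambda_g(n_g-1)$ does not depend on $g$.
\end{itemize}
\end{theorem}
\begin{proof}
For $s\le\tau_h$ we have $(n+\rho)s\to0$. So $A_g(s)/n_g\to1$ in probability, uniformly in $s$. Also $\cH_m\le\max(1,m/n)\cH_n$, because $\cH_m$ is increasing and concave in $m$. Combine Theorem \ref{score} with (\ref{varU}) and (\ref{norm}), and use (\ref{ui}) for uniform integrability. Since $\theta\ell^{2/3}=o(\cH_n)$,
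\begin{equation}\label{info}
\sup_{s\le\tau_h}LI_{\mathbf n}(s)\le\{1+o(1)\}\,\cI_n .
\end{equation}

Write $Z=\tilde Z(w^\circ)$. Let $f_t$ be the probability function of the data under $P_{\tau_t}$, and let $S_t=\partial_t\log f_t$. Then $E_{\tau_t}S_t^2\le1+o(1)$ by (\ref{info}), and $E_0Z^2\le1+o(1)$ by (\ref{varU}).

Take a smooth $\varphi$ with $\varphi(z)=z$ on $[-M,M]$, $0\le\varphi'\le1$, and $\varphi'$ compactly supported. Lemma \ref{shift}, applied to $\varphi^2$, $\varphi'$ and $\varphi$, gives
\[
E_{\tau_t}\varphi^2(Z-t)\le1+o(1),\qquad E_{\tau_t}\varphi'(Z-t)\ge1-M^{-2}+o(1),
\]
\[
\int_0^hE_{\tau_t}\{S_t\varphi(Z-t)-\varphi'(Z-t)\}\,dt=E_{\tau_h}\varphi(Z-h)-E_0\varphi(Z)=o(1).
\]
Expanding the square, we obtain
\begin{equation}\label{cr}
\limsup\int_0^hE_{\tau_t}\{S_t-\varphi(Z-t)\}^2dt\le2h/M^2 .
\end{equation}

Next,
\[
\partial_t\big(f_te^{-tZ+t^2/2}\big)=\{S_t-(Z-t)\}f_te^{-tZ+t^2/2}.
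\]
Fix $M_0$ and take $M>M_0+h$. On $\{|Z|\le M_0\}$ we have $Z-t=\varphi(Z-t)$, and the exponential is bounded independently of $M$. Integrate over $t$, sum over this set and apply (\ref{cr}). Letting $M\to\infty$ gives
\begin{equation}\label{tilt}
\sum_{|Z|\le M_0}\big|f_he^{-hZ+h^2/2}-f_0\big|\to0 .
\end{equation}
As $Z$ is tight under $P_0$, it follows that $\log(f_h/f_0)=hZ-h^2/2+o_{P_0}(1)$.

Let $Z_\infty$ be a subsequential limit of $Z$ under $P_0$. For smooth compactly supported $\varphi$, Lemma \ref{shift} and (\ref{tilt}) give
\[
E\varphi(Z_\infty+h)=E\{\varphi(Z_\infty)e^{hZ_\infty-h^2/2}\}.
\]
Letting $\varphi\uparrow1$ gives $Ee^{hZ_\infty}=e^{h^2/2}$ for every $h\ge0$. A Laplace transform on an interval determines the law, so $Z_\infty\sim N(0,1)$.

By Proposition \ref{haplo} and Lemma \ref{counts}(a), $Z_n(\gamma)-\tilde Z(\gamma)=o_{P_0}(1)$. Le Cam's first and third lemmas now give (i), and the Neyman--Pearson lemma gives (ii).

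For (iii), note that $P_0$ does not depend on the $\lambda_g$. Apply (i) with $\lambda_g=(n-1)/(n_g-1)$, for which $w^\circ=-\eta$. This shows that $Z_n\xrightarrow{D}N(0,1)$ under $H_0$. Lemma \ref{shift} and contiguity, for the true $\lambda_g$, give the shift.
\end{proof}

For two groups and $\rho\ell/\theta^2\to0$, Proposition \ref{haplo} and (\ref{norm}) make the information explicit:
\[
\cI_n\sim\frac{(\lambda_1+\lambda_2)^2}2\Big(\frac{n_1n_2}n\Big)^2L\,(\theta+\rho)\log\frac n\theta .
\]

\section{Comparison of the Test Statistics}\label{compare}

Let $\chi^2$ be Pearson's statistic for the table $(N_{gx})$. Let $S_{nn}$ be the statistic of \citet{Hud}: the average, over sequences, of the fraction of their nearest Hamming neighbours that belong to the same group.

\begin{proposition}
Suppose $n_1=\cdots=n_G$. Then
\[
2U(-\eta)=\frac{n-1}{n-G}\Big\{\chi^2-\frac n{n-1}(G-1)(H-1)\Big\}.
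\]
Under (A) and (B), replacing $U(-\eta)$ in (\ref{stat}) by $U'=\frac n2\big(\frac{n-1}{n_1-1}S_{nn}-1\big)$ changes $Z_n$ by $o_P(1)$ under $P_{\tau_h}$. Standardized in this way, both statistics attain the power envelope if $G=2$ or the $\lambda_g$ are equal.
\end{proposition}
\begin{proof}
The identity follows from
\[
\chi^2=G\sum_{g,x}\frac{N_{gx}^2}{N_x}-n,\qquad 2U(-\eta)=\frac{n-1}{n_1-1}\Big(\sum_{g,x}\frac{N_{gx}^2}{N_x}-H\Big)-(n-H).
\]
Let $(W'_{ij})_j$ be the uniform distribution on the nearest neighbours of $i$. Then $U'=-\frac12\sum_{i\ne j}\eta_{ij}W'_{ij}$. A unique haplotype contributes at most 1 to $\sum_{i\ne j}(W'_{ij}-W_{ij})^2$. One with count $N\ge2$ contributes $1/\{N(N-1)\}$. The sum is therefore at most $\Lambda$.

By Lemma \ref{contrast}, applied to the symmetrized array, $U'-U(-\eta)$ has null mean zero and variance at most $C\theta=o(\cH_n)$. Sum over loci and use contiguity.
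\end{proof}

The Hamming kernel behaves differently. Let $D$ be $\sum_{i<j}\eta_{ij}d_{ij}$ summed over loci, a constant multiple of $D_n(t,B)$.

\begin{proposition}
Assume (A) and $\theta/K\le c$. For every $\tau$,
\[
|E_\tau D|\le Cn\tau\sqrt{L(1+\rho)}\,\sqrt{\Var_0D}.
\]
Under (B), the efficiency $(\partial_\tau E_\tau D|_{\tau=0})^2/(\cI_n\Var_0D)$ is thus at most $C(1+\rho)/(\theta\ell)$, which tends to zero.
\end{proposition}
\begin{proof}
Let $\phi_k(t)$ be the probability that two lines which merge at time $t$ differ at site $k$. Then $|\phi_k'|\le C\theta/K$, $\phi_k'(0)\ge c\theta/K$ and $|\phi_k''|\le C(\theta/K)^2$. Within-group and between-group merger times can be coupled with mean absolute difference at most $C\tau$. Since $\sum_{i<j}\eta_{ij}=0$, we get $|E_\tau D|\le CLn^2\theta\tau$.

By Lemma \ref{contrast}, $\Var_0D\asymp Ln^2E_0\zeta^2$, where $\zeta=d_{12}-d_{23}+d_{34}-d_{14}$. Let $e_{ik}$ be the indicator vector of the nucleotide of $X_i$ at site $k$. That site contributes $\zeta_k=-(e_{1k}-e_{3k})\cdot(e_{2k}-e_{4k})$ to $\zeta$. Given $\mu$, the pairs $(X_1,X_3)$ and $(X_2,X_4)$ are i.i.d. So $E_0(\zeta_k\zeta_{k'}\mid\mu)$ is a sum of squares, and is nonnegative.

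Divide the locus into $m=\lceil1+\rho\rceil$ blocks of nearly equal length. With probability at least $c$, a block has a single tree in which $\{1,2\}$ and $\{3,4\}$ merge before time 1 and the root lies in $[2,3]$. For small $\theta/K$ we have $\phi_k'\ge c\theta/K$ on $[0,3]$. Given such a tree, the block's contribution to $\zeta$ therefore has mean at most $-c\theta/m$. Hence $E_0\zeta^2\ge c\theta^2/m$, which gives the result.
\end{proof}

Without recombination, the mean of $D$ cannot move by one null standard deviation until $\tau$ is of order $1/(n\sqrt L)$, however long the sequences are. For $\theta=o(n^2L)$, the boundary attained by $Z_n$ is smaller by the factor $\sqrt{\theta\ell}$.

\section{Discussion}\label{disc}

For two groups, the weights used by \citet{Bor} are exactly those of the efficient test. The loss in $D_n(t,B)$ comes from its kernel. In large samples the table of haplotype counts is asymptotically sufficient for a recent split, and each haplotype contributes the same amount of information. Distances between haplotypes add nothing to first order. When $\rho\ell/\theta^2\to0$, the substitution model and recombination affect the optimal power only through $\theta+\rho$.

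The results have limits. They concern phased, error-free sequences and a split without migration, so they do not cover the island models of \citet{HBK}. We assume $\rho=O(\theta)$ throughout, and the lower bound also needs $\rho=O(n^2L)$. Outside regime (B) we obtain the order of the boundary but not its constant. Finally, our error bounds in Theorem \ref{lan} decay only logarithmically in $n/\theta$. For moderate samples, $Z_n$ should be calibrated by permuting group labels within each locus, which gives an exact test.

\end{document}
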